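# DECISION STABILITY OF RESIDUAL-DIRECTION FILTERING FROM A SINGLE COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The federated backdoor defense CoPR rejects clients whose scores exceed the median score by a multiple of the median absolute deviation. Its main guarantee is that scoring a subset of the parameters changes each decision margin by at most $2(1+\lambda)$ times the largest change in a score. The existing proof establishes a perturbation lemma for order statistics and then carries the error through five successive estimates. We observe that the negative margin is a nondecreasing function of the pairwise score gaps, so one comparison of two gap matrices proves the bound. The argument keeps the constant, covers every sample size and the lower, upper, and averaged medians, and shows that only the range of the score changes matters. The same formula gives CoPR's detection theorem, on which the last clause of the guarantee depends.

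## 1 INTRODUCTION

A server in federated learning can save time by inspecting only part of each uploaded model. CoPR (Anonymous, 2027) does so with a directional score and a threshold based on the median absolute deviation (MAD). The central question of that paper is when partial and full inspection reject the same clients. Its answer is Theorem 2, on decision stability, which we take as its main theorem. We keep its theorem numbering.

The original proof follows the computation of the filter. It first shows that order statistics are stable in the maximum norm. It then bounds the changes in the median, the absolute deviations, the MAD, the threshold, and the margin, invoking the stability lemma twice. The margin is not monotone in the scores, so a direct comparison of the two score vectors gives nothing.

A direct comparison does work for the gaps $r_j-r_k$. The gap matrix contains both $r_j-r_k$ and $r_k-r_j$, so every minus sign in the filter can be absorbed by exchanging two indices. What remains is built from medians, maxima, and sums with nonnegative coefficients, all of which preserve order.

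This note contributes the following.

- **We prove decision stability from one identity and one comparison.** The proof consists of Section 4 and Appendix B.1. It needs no separate perturbation lemma and never estimates the change in the median, the deviations, the MAD, or the threshold. The original proof is already short and elementary, and the simplification lies in removing these steps.
- **We obtain a slightly stronger bound with no extra work.** Twice the largest score change is replaced by the range of the score changes.
- **We derive conditional detection from the same identity.** Thus every clause of the main theorem is proved here, and no result of the source paper is assumed.

For completeness, we also prove the source paper's third theorem, on aggregation error. We claim no new idea for that proof.

## 2 RELATED WORK

**Median-based outlier rules.** The MAD and the associated rejection rule are classical (Hampel, 1974; Leys et al., 2013). So are the Lipschitz property of the median and the fact that a majority of the sample confines it; see, for example, Arias-Castro & Donoho (2006, Section 6). The closest work is Anonymous (2027, Appendices B–D), to which Theorems 1–3 are due, apart from the range refinement. We know of no other proof of its stability theorem.

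**Pairwise differences and monotone maps.** Rousseeuw & Croux (1993) use pairwise differences to construct alternatives to the MAD. We use signed differences to rewrite the MAD rule itself. Crandall & Tartar (1980) showed that a map commuting with the addition of constants preserves order exactly when it is nonexpansive in the maximum norm; see also Gaubert & Gunawardena (2004). Our comparison step is their one-line argument, written out in full. The source paper's lemma is that argument for a single order statistic, whereas the gap representation lets us apply it once to the entire margin. Making a function monotone by enlarging its set of variables is also the idea behind mixed monotonicity (see Yang et al., 2018).

**Means after deleting data.** The effect of deleting a fraction of the data on a mean is studied under the name resilience (Steinhardt et al., 2017). The Cauchy–Schwarz step in Appendix C is a standard estimate of this kind; compare Zhu et al. (2020, Lemma C.2).

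## 3 PROBLEM SETUP

Fix one round with $n$ clients, whose scoring parameters are $x_1,\dots,x_n\in\mathbb R^D$. Let $z_i$ be the restriction of $x_i$ to a nonempty coordinate set $S$. Put $u_i=z_i-\frac1n\sum_j z_j$, and let $u_{\rm med}$ be the coordinate-wise median of these residuals. CoPR assigns the score

$$r_i=1-\frac{\langle u_i,u_{\rm med}\rangle}{\|u_i\|\,\|u_{\rm med}\|},$$

with $r_i=1$ if the denominator vanishes. For fixed $\lambda,\varepsilon_0\ge0$, the decision margin is

$$\Gamma_i=r_i-\tilde r-\lambda\big(\operatorname{med}_j|r_j-\tilde r|+\varepsilon_0\big),\qquad \tilde r=\operatorname{med}_k r_k. \tag{1}$$

Client $i$ is rejected exactly when $\Gamma_i>0$. Superscripts $S$ and $\rm full$ distinguish quantities computed from the subset and from all coordinates of the same uploads.

The $\nu$th smallest entry and the median of $y\in\mathbb R^n$ are

$$y_{(\nu)}=\min_{|I|=\nu}\,\max_{k\in I}y_k,\qquad \operatorname{med}y=t\,y_{(\lceil n/2\rceil)}+(1-t)\,y_{(\lfloor n/2\rfloor+1)}, \tag{2}$$

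where $I$ ranges over subsets of $\{1,\dots,n\}$ and $t\in[0,1]$ is fixed. The values $t=1,0,\frac12$ give the lower, upper, and averaged medians. We write $\operatorname{med}^*y=-\operatorname{med}(-y)$. Negation reverses the sorted order, so $\operatorname{med}^*$ is the median (2) with $t$ replaced by $1-t$. For the averaged median, which CoPR implements, the star can be ignored.

## 4 METHOD

**Step 1: Write the margin in terms of gaps.** Let $g_{jk}=r_j-r_k$. Then $\operatorname{med}_k g_{kj}=\tilde r-r_j$ and $\operatorname{med}^*_k g_{jk}=r_j-\tilde r$, and the larger of these two numbers is $|r_j-\tilde r|$. Hence (1) reads

$$-\Gamma_i=F_i(g), \tag{3}$$

where, for an arbitrary real $n\times n$ matrix $X$,

$$F_i(X)=\operatorname{med}_k X_{ki}+\lambda\operatorname{med}_j\max\big\{\operatorname{med}_k X_{kj},\ \operatorname{med}^*_k X_{jk}\big\}+\lambda\varepsilon_0 .$$

**Step 2: Read off monotonicity.** By (2), the first term of $F_i$ and the median multiplied by $\lambda$ are formed from entries of $X$ by minima, maxima, and convex combinations. Each of these operations is nondecreasing and increases by $c$ when all its inputs do. Therefore

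$$X\le Y+c\ \text{ entrywise}\quad\Longrightarrow\quad F_i(X)\le F_i(Y+c)=F_i(Y)+(1+\lambda)c. \tag{4}$$

Gap matrices are antisymmetric, so for $c\ne0$ the matrix $g+c$ does not come from any score vector. This is why we define $F_i$ on all matrices.

## 5 THEORETICAL ANALYSIS

Let $\mathcal B$ and $\mathcal A$ partition the clients into benign and malicious ones. All statements are deterministic. Appendices A–C contain the proofs.

### 5.1 DETECTION FROM THE GAPS OF A MAJORITY

For this subsection, assume that $0<|\mathcal A|<n/2$, that $u_{\rm med}\neq0$, and that the means $\mu_A,\mu_B$ of the $z_i$ over the two groups differ. Set

$$v=\frac{\mu_A-\mu_B}{\|\mu_A-\mu_B\|},\qquad \eta=\left\|\frac{u_{\rm med}}{\|u_{\rm med}\|}+v\right\|.$$

**Theorem 1 (Conditional detection).** *Let $0\le\theta_-\le\theta_+<\pi/2$. Let $\mathcal G\subseteq\mathcal B$ consist of more than $n/2$ clients whose residuals make angles in $[\theta_-,\theta_+]$ with $-v$. If $i\in\mathcal A$ and $u_i$ makes an angle $\phi_i\in[0,\pi/2)$ with $v$, then*

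$$\Gamma_i\ge\underline\Gamma_i:=\cos\phi_i+\cos\theta_+-\lambda(\cos\theta_--\cos\theta_+)-2(1+\lambda)\eta-\lambda\varepsilon_0 .$$

*Thus $i$ is rejected whenever $\underline\Gamma_i>0$.*

### 5.2 DECISION STABILITY FROM ONE COMPARISON

Write $\delta_j=r_j^S-r_j^{\rm full}$, and define

$$\xi_S=\max_j|\delta_j|,\qquad \omega_S=\max_j\delta_j-\min_j\delta_j\le2\xi_S .$$

**Theorem 2 (Decision stability; main theorem).** *Let both observations share $\lambda$, $\varepsilon_0$, and the median convention. For every client $i$,*

$$|\Gamma_i^S-\Gamma_i^{\rm full}|\le(1+\lambda)\,\omega_S\le2(1+\lambda)\,\xi_S. \tag{5}$$

*Consequently:*

*(a) the two decisions on $i$ agree if $|\Gamma_i^{\rm full}|>(1+\lambda)\omega_S$;*

*(b) an attacker to which Theorem 1 applies under full observation is rejected under $S$ if $\underline\Gamma_i^{\rm full}>(1+\lambda)\omega_S$.*

The original theorem has $2(1+\lambda)\xi_S$ in all three places and follows at once. The refinement halves the required margin, or better, when all scores move in the same direction, since then $\omega_S\le\xi_S$. Inequality (5) holds for arbitrary real scores, and in that generality its constants are optimal (Appendix B.2). The source paper's separate estimate of $\xi_S$ for random subsets, its Proposition C.1, is neither needed nor reproved here.

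### 5.3 AGGREGATION ERROR AFTER FILTERING

Let $\mathcal K$ be the retained set. Client $i$ has weight $p_i>0$ and update $\Delta_i$. Let $c_i$ be the radial projection of $\Delta_i$ onto the ball of radius $\tau_{\rm clip}\ge0$ about the origin. Write $P_B$, $P_K$, and $P_{BK}$ for the total weights of $\mathcal B$, $\mathcal K$, and $\mathcal B\cap\mathcal K$, and put

$$\widehat\Delta=\sum_{i\in\mathcal K}\frac{p_i}{P_K}c_i,\qquad \bar\Delta_B=\sum_{i\in\mathcal B}\frac{p_i}{P_B}\Delta_i,\qquad \alpha=\sum_{i\in\mathcal A\cap\mathcal K}\frac{p_i}{P_K},\qquad \gamma=1-\frac{P_{BK}}{P_B},$$

$$V_B=\sum_{i\in\mathcal B}\frac{p_i}{P_B}\|\Delta_i-\bar\Delta_B\|^2,\qquad B_{\rm clip}=\sum_{i\in\mathcal B\cap\mathcal K}\frac{p_i}{P_{BK}}\max\{\|\Delta_i\|-\tau_{\rm clip},0\}.$$

**Theorem 3 (Weighted aggregation error).** *Whenever $\gamma<1$,*

$$\|\widehat\Delta-\bar\Delta_B\|\le2\alpha\tau_{\rm clip}+\sqrt{\frac{\gamma}{1-\gamma}V_B}+B_{\rm clip}.$$

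## 6 CONCLUSION

The negative margin of the median–MAD filter is a monotone function of the score gaps. Comparing two gap matrices gives decision stability, and bounding the gaps on a majority gives detection. This also explains the factor $2(1+\lambda)$ common to both results: a gap involves two scores, and raising every gap by $c$ raises $F_i$ by $(1+\lambda)c$.

## REFERENCES

Anonymous. Residual-direction filtering for backdoor defense in federated learning. Manuscript under review for ICLR, 2027.

Ery Arias-Castro and David L. Donoho. Does median filtering truly preserve edges better than linear filtering? *arXiv:math/0612422*, 2006.

Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

Stéphane Gaubert and Jeremy Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, 356, 2004. arXiv:math/0105091.

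Frank R. Hampel. The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69:383–393, 1974.

C. Leys, C. Ley, O. Klein, P. Bernard, and L. Licata. Detecting outliers: Do not use standard deviation around the mean, use absolute deviation around the median. *Journal of Experimental Social Psychology*, 49(4):764–766, 2013.

Peter J. Rousseeuw and Christophe Croux. Alternatives to the median absolute deviation. *Journal of the American Statistical Association*, 88:1273–1283, 1993.

Jacob Steinhardt, Moses Charikar, and Gregory Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *arXiv:1703.04940*, 2017.

Liren Yang, Oscar Mickelin, and Necmiye Ozay. On sufficient conditions for mixed monotonicity. *arXiv:1803.04528*, 2018.

Banghua Zhu, Jiantao Jiao, and Jacob Steinhardt. Robust estimation via generalized quasi-gradients. *arXiv:2005.14073*, 2020.

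## A CONDITIONAL DETECTION

*Proof of Theorem 1.* Since $|\mathcal G|\ge\lfloor n/2\rfloor+1$, choosing $I\subseteq\mathcal G$ in (2) shows that $\operatorname{med}y$ and $\operatorname{med}^*y$ are at most $\max_{k\in\mathcal G}y_k$. Applying this to every median in (3) gives

$$-\Gamma_i\le\max_{k\in\mathcal G}g_{ki}+\lambda\max_{j,k\in\mathcal G}g_{jk}+\lambda\varepsilon_0. \tag{6}$$

For $j\in\mathcal G\cup\{i\}$, the Cauchy–Schwarz inequality places $r_j-1$ within $\eta$ of $\langle u_j/\|u_j\|,v\rangle$. This inner product equals $\cos\phi_i$ for $j=i$ and lies in $[-\cos\theta_-,-\cos\theta_+]$ for $j\in\mathcal G$. So (6) yields

$$-\Gamma_i\le(-\cos\theta_+-\cos\phi_i+2\eta)+\lambda(\cos\theta_--\cos\theta_++2\eta)+\lambda\varepsilon_0=-\underline\Gamma_i.\qquad\square$$

## B DECISION STABILITY

### B.1 PROOF OF THEOREM 2

*Proof.* For all $j,k$, we have $|g^S_{jk}-g^{\rm full}_{jk}|=|\delta_j-\delta_k|\le\omega_S$. By (3) and (4),

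$$-\Gamma_i^S=F_i(g^S)\le F_i(g^{\rm full}+\omega_S)=-\Gamma_i^{\rm full}+(1+\lambda)\omega_S .$$

Exchanging the two observations gives (5). A number that moves by less than its absolute value keeps its sign, which proves (a). Part (b) follows because $\Gamma_i^{\rm full}\ge\underline\Gamma_i^{\rm full}$ by Appendix A. $\square$

### B.2 OPTIMALITY OF THE CONSTANT

Let $n=3$ and $0<\xi\le\frac14$. The score vectors

$$\big(0,\ \tfrac12,\ \tfrac32\big)\qquad\text{and}\qquad\big(\xi,\ \tfrac12-\xi,\ \tfrac32+\xi\big)$$

have medians $\frac12$ and $\frac12-\xi$, and MADs $\frac12$ and $\frac12-2\xi$. The largest score change is $\xi$, and the third margin increases by $2(1+\lambda)\xi$. Both inequalities in (5) are therefore equalities. This example concerns general scores, and we do not claim that these vectors arise from CoPR uploads.

## C WEIGHTED AGGREGATION

*Proof of Theorem 3.* Draw a benign index $J$ with $\Pr(J=i)=p_i/P_B$. Let $E$ be the event $J\in\mathcal K$, which has probability $1-\gamma>0$, and let $\bar c=\mathbb E[c_J\mid E]$. We use the source paper's three-term decomposition, in a form that needs no case distinction:

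$$\widehat\Delta-\bar\Delta_B=\sum_{i\in\mathcal A\cap\mathcal K}\frac{p_i}{P_K}(c_i-\bar c)+\mathbb E[c_J-\Delta_J\mid E]+\frac{\mathbb E\big[(\mathbf 1_E-(1-\gamma))(\Delta_J-\bar\Delta_B)\big]}{1-\gamma}.$$

The first term equals $\widehat\Delta-\bar c$ because $\sum_{i\in\mathcal B\cap\mathcal K}p_i(c_i-\bar c)=0$. The last equals $\mathbb E[\Delta_J\mid E]-\bar\Delta_B$ because $\mathbb E\Delta_J=\bar\Delta_B$. The sum therefore telescopes as claimed.

Since $\|c_i\|,\|\bar c\|\le\tau_{\rm clip}$, the first term has norm at most $2\alpha\tau_{\rm clip}$. Since $\|c_i-\Delta_i\|=\max\{\|\Delta_i\|-\tau_{\rm clip},0\}$, the second has norm at most $B_{\rm clip}$. Finally, $\mathbf 1_E$ has variance $\gamma(1-\gamma)$, so Cauchy–Schwarz bounds the norm of the third by

$$\frac{\sqrt{\gamma(1-\gamma)V_B}}{1-\gamma}=\sqrt{\frac{\gamma}{1-\gamma}V_B}.\qquad\square$$
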